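# Asynchronous UCB Can Be Analyzed Without a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Riegler, Odgers and Fortuin (2026) bound the Bayes simple regret of the Upper Confidence Bound rule when it runs asynchronously and ignores pending evaluations. Their proof rounds the maximizer to a sequence of grids and imports four lemmas. We give a short, self-contained proof that uses neither. It rests on two inequalities that hold on every run: a maximum is controlled by a local average, and each query enlarges a determinant. The proof gives the theorem for the same exploration schedule and with all its stated constants, including an additive constant that the original calculation does not attain.

## 1 INTRODUCTION

Bayesian optimization (BO) maximizes an expensive black-box function by fitting a probabilistic model and letting that model choose the next experiment. When several experiments of unequal duration run at once, each choice must be made while other results are outstanding.

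Riegler et al. (2026) show that the ordinary Upper Confidence Bound (UCB) rule may disregard the outstanding experiments. The leading term of its regret bound grows only by a factor $\sqrt{\xi_q}$, where $\xi_q$ measures the missing information. Their argument introduces two objects that the algorithm never uses: a growing sequence of grids, and the posterior of a fictitious sequential learner. Four lemmas of Kandasamy et al. (2018) then control these objects.

This note removes both objects. Its contributions are the following:

- We replace the grids, the rounding map and the union bound by one averaging inequality (Proposition 1).
- We bound the variances that the asynchronous algorithm actually sees by one determinant recursion (Proposition 2).
- We deduce the full theorem (Theorem 2), and thereby also repair the derivation of its additive constant (Observation 1).

## 2 PRELIMINARIES

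**Formal problem statement.** Let $\mathcal X\subset[0,1]^d$ be compact. Let $f\sim\mathcal{GP}(0,k)$ have continuous sample paths, with $k(x,x)\le1$, and let $x^*$ maximize $f$ on $\mathcal X$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\eta^2)$ noise.

There are $q$ workers. After a finite, possibly empty, initial design, the algorithm dispatches queries $x_1,x_2,\dots$ as workers become free. When $x_j$ is chosen, the completed evaluations form $\mathcal D_j$, and at most $q-1$ others are pending. The Bayes simple regret is
$$
\mathrm{BSR}(n)=\mathbb E\Big[f(x^*)-\max_{j\le n}f(x_j)\Big].
$$

**Gaussian Process surrogate.** Let $K$ and $\mathbf y$ be the kernel matrix and the observations of $\mathcal D_j$, and let $\mathbf k(x)$ list the kernel values between $x$ and its locations. Put
$$
\mu_j(x)=\mathbf k(x)^\top(K+\eta^2I)^{-1}\mathbf y,\qquad
\sigma_j^2(x)=k(x,x)-\mathbf k(x)^\top(K+\eta^2I)^{-1}\mathbf k(x)\le 1 .
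$$
As in the original proof, the model is well specified and completion times reveal nothing further about $f$. Thus $f(x)\sim\mathcal N(\mu_j(x),\sigma_j^2(x))$ given the history at step $j$. Asynchronous UCB chooses
$$
x_j\in\arg\max_{x\in\mathcal X}U_j(x),\qquad U_j=\mu_j+\sqrt{\beta_j}\,\sigma_j .
$$

**Information gain.** For a finite collection $S$ of evaluations with kernel matrix $K_S$, write
$$
\Delta(S)=\det(I+\eta^{-2}K_S),\qquad \Delta(\emptyset)=1.
$$
Different evaluations may share a location, since the algorithm may repeat a query. With the locations held fixed, the mutual information is $I(f;y_S)=\frac12\log\Delta(S)$.

The theorem involves the maximum information gain $\Psi_n=\max_{|S|=n}I(f;y_S)$. It also involves a constant $\xi_q\ge1$ such that $I(f;y_{\mathcal B}\mid\mathcal D_j)\le\frac12\log\xi_q$ at every step $j$, for every collection $\mathcal B$ of fewer than $q$ further evaluations. In terms of $\Delta$, these definitions give
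$$
\Delta(S)\le e^{2\Psi_n}\quad(|S|=n),\qquad\quad
\Delta(\mathcal D_j\cup\mathcal B)\le\xi_q\,\Delta(\mathcal D_j)\quad(|\mathcal B|<q). \tag{1}
$$

**Regret analyses in BO.** Earlier work falls into three groups.

*Discretization* arguments for continuous domains go back to Srinivas et al. (2010). Combined with the Bayesian regret decomposition of Russo and Van Roy (2014), they give the bounds of Kandasamy et al. (2018) for Thompson sampling and of Takeno et al. (2023, Theorem B.1) for sequential UCB. The latter and Riegler et al. (2026) are the closest proofs to ours. Recent treatments of UCB still use grids (Sugiura et al., 2026; *Posterior-Width UCB*, 2026).

*Determinant* arguments bound sums of sequential variances (Srinivas et al., 2010) and compare outdated variances with current ones (Abbasi-Yadkori et al., 2011; Desautels et al., 2014).

*Refined delay* analyses improve the dependence on $q$ for other algorithms, namely a randomized Kriging Believer (Sugiura et al., 2026) and batched Thompson sampling in a frequentist model (Takeno and Iwazaki, 2026).

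## 3 THEORETICAL ANALYSIS

### 3.1 The regret bound

**Theorem 1** (Informal; Riegler et al., 2026). *If the derivatives of $f$ have sub-Gaussian suprema, asynchronous UCB with a suitable logarithmic schedule $\beta_j$ satisfies*
$$
\mathrm{BSR}(n)\lesssim\sqrt{\frac{\xi_q\log(n)\Psi_n}{n}} .
$$

*Proof.* Appendix A contains the exact statement and its proof. ∎

Since $x_j$ is determined by the history, $\mathbb E f(x_j)=\mathbb E\mu_j(x_j)$. This gives the decomposition of Russo and Van Roy (2014):
$$
\mathbb E[f(x^*)-f(x_j)]=\delta_j+\sqrt{\beta_j}\;\mathbb E s_j,
\qquad \delta_j:=\mathbb E[f(x^*)-U_j(x_j)],\quad s_j:=\sigma_j(x_j). \tag{2}
$$
The next two propositions treat $\delta_j$ and $s_j$ in turn.

### 3.2 A local average controls the maximum

**Proposition 1.** *Suppose that $f$ is $L$-Lipschitz on $\mathcal X$ in the Euclidean norm, with $\mathbb EL<\infty$, and that $\beta_j>0$. Then for every real $t>0$,*
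$$
\delta_j\le t\sqrt{d/3}\;\mathbb EL+\Big(1+\frac1t\Big)^{d}\,\frac{e^{-\beta_j/2}}{\sqrt{2\pi}\,\beta_j}.
$$

*Proof.* See Appendix B. ∎

If $f(x^*)$ is well above the maximum of $U_j$, then $f$ exceeds $U_j$ throughout a neighborhood of $x^*$. The integral of the excess is then large. But the expectation of that integral involves only one-dimensional Gaussian tails, and these are small.

The idea of using the volume of nearly optimal points comes from the analysis of universal portfolios by Blum and Kalai (1999). We are not aware of an earlier use of it in place of the grid for Gaussian Process UCB.

### 3.3 Every query enlarges a determinant

**Proposition 2.** *On every run,*
$$
\sum_{j=1}^n s_j^2\le\frac{2\xi_q\Psi_n}{\log(1+\eta^{-2})}.
$$

*Proof.* See Appendix C. ∎

This inequality is known: Riegler et al. obtain it from two imported lemmas. We read it off from the fact that $\Delta$ is a sum of nonnegative principal minors and therefore has increasing increments. That monotonicity is a form of the variance comparison of Abbasi-Yadkori et al. (2011) and Desautels et al. (2014).

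## 4 CONCEPTUAL ARGUMENTS

### 4.1 Two inequalities replace four lemmas

We keep the decomposition (2) and the closing Cauchy–Schwarz step of the standard argument. The work in between changes as follows, with lemma numbers referring to Kandasamy et al. (2018).

| Task | Original proof | This proof |
|---|---|---|
| Bound $\delta_j$ | Build grids, round $x^*$, bound the rounding error (Lemma 12), sum tail bounds over each grid (Lemma 13) | Take the expectation of (5) |
| Bound $\sum s_j^2$ | Introduce the sequential posterior, compare the two posteriors (Lemma 10), sum the sequential variances (Lemma 7) | Multiply (6) over $j$ |

The grid was needed because $x^*$ depends on $f$, so that $f(x^*)$ is not Gaussian. An integral over a fixed region removes this dependence just as well. Moreover, a grid must lie inside $\mathcal X$ and have a whole number of points per axis. Proposition 1 applies unchanged to every compact set and every real $t>0$.

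### 4.2 The stated constant is recovered

**Observation 1.** *In bounding their term $A_2$, Riegler et al. evaluate $\sum_j 1/(\sqrt{2\pi}j^2)$ as $\sqrt{2\pi}/12\approx0.21$, although the first summand is already about $0.40$. With this sum corrected, their argument gives the additive constant $\pi^2/12+\pi^2/(6\sqrt{2\pi})\approx1.48$.*

Their stated constant $(\pi^2+\sqrt{2\pi})/12=1.0313\ldots$ is nevertheless valid, as our proof gives $1.03$. The decimal arithmetic in Appendix A serves only to match this constant.

## 5 CONCLUSION

The regret bound for asynchronous UCB follows from a local average and a determinant recursion. The first uses only smoothness, and the second contains everything that concerns asynchrony. Proposition 1 holds for every $\beta_j>0$ and for a single worker, so it can also replace the discretization step in Bayesian regret bounds for sequential UCB.

## A Formal statement and proof of Theorem 1

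**Setting and notation.** We work in the setting of Section 2. The smoothness hypothesis is the derivative bound in Assumption 8 of Kandasamy et al. (2018). The sample paths are differentiable, and there are $a,b>0$ such that
$$
\Pr(L_i>u)\le a\,e^{-u^2/b^2}\quad(u>0,\ 1\le i\le d),\qquad L_i:=\sup_{x\in C}|\partial_if(x)| . \tag{3}
$$
Here $C$ is any compact convex set with $\mathcal X\subset C\subset[0,1]^d$ on which $f$ is defined, such as the whole cube, or $\mathcal X$ itself when it is convex. This is the usual reading, under which bounded derivatives make $f$ Lipschitz, as the original proof also requires.

**Relevant quantities.** Put $\lambda=dab\sqrt\pi$. The schedule of Riegler et al. is
$$
\beta_j=4(d+1)\log j+2d\log\lambda,\qquad\text{so that}\qquad e^{-\beta_j/2}=j^{-2}(\lambda j^2)^{-d}.
$$
The algorithm uses $\sqrt{\beta_1}$, so necessarily $\lambda\ge1$.

**Theorem 2.** *Under (3) and with this schedule, asynchronous UCB satisfies, for every $n\ge1$,*
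$$
\mathrm{BSR}(n)\le\frac{\pi^2+\sqrt{2\pi}}{12n}+\sqrt{\frac{2\xi_q\beta_n\Psi_n}{n\log(1+\eta^{-2})}} .
$$

*Proof.* We may assume $a\ge1$. Otherwise, letting $u\downarrow0$ in (3) shows that each Gaussian variable $\partial_if(x)$ has an atom at zero and hence vanishes almost surely. Then $f$ is constant and there is no regret.

The function $f$ is Lipschitz on $C$ with constant $L=(\sum_iL_i^2)^{1/2}$. Integrating (3) gives $\mathbb EL_i^2\le ab^2$, so $\mathbb EL\le b\sqrt{ad}\le\lambda/\sqrt{\pi d}$. Whenever $\lambda j^2>1$, Proposition 1 with $1+1/t=\lambda j^2$ yields
$$
\delta_j\le\frac{1}{\sqrt{3\pi}\,(j^2-1/\lambda)}+\frac{1}{\sqrt{2\pi}\,j^2\beta_j}. \tag{4}
$$

For $j\ge2$ we have $\beta_j\ge8\log2$, and therefore
$$
\sum_{j=2}^n\delta_j\le\sum_{j\ge2}\Big(\frac{0.326}{j^2-1}+\frac{0.072}{j^2}\Big)
=0.326\cdot\frac34+0.072\Big(\frac{\pi^2}6-1\Big)<0.291 .
$$

For $j=1$ and $\lambda\ge2.6$, (4) gives $\delta_1<0.530+0.209=0.739$.

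For $j=1$ and $\lambda<2.6$, let $m$ be the projection of the center of the unit cube onto $C$. Every point of $C$ is within $\sqrt d/2$ of $m$, and $\mathbb Ef(m)=0$. Also $\mathbb EU_1(x_1)\ge\mathbb E\mu_1(x)=0$ for any fixed $x\in\mathcal X$. Hence
$$
\delta_1\le\mathbb E[f(x^*)-f(m)]\le\frac{\lambda}{2\sqrt\pi}<0.739 .
$$

In both cases $\sum_{j\le n}\delta_j<1.03<(\pi^2+\sqrt{2\pi})/12$. The best query is at least as good as the average query, and $\beta_j\le\beta_n$. So (2) and Cauchy–Schwarz give
$$
\mathrm{BSR}(n)\le\frac1n\sum_{j=1}^n\Big(\delta_j+\sqrt{\beta_j}\,\mathbb Es_j\Big)
\le\frac{1.03}{n}+\mathbb E\sqrt{\frac{\beta_n}{n}\sum_{j=1}^ns_j^2}.
$$
Proposition 2 completes the proof. ∎

Theorem 1 follows because $\beta_n=\mathcal O(\log n)$ and the term $1.03/n$ is of lower order.

## B Proof of Proposition 1

For $z\in\mathbb R^d$, let $p(z)$ be a nearest point of $\mathcal X$, with ties broken lexicographically. The map $p$ is measurable and not random. Since $\|p(z)-z\|\le\|x^*-z\|$, we have $\|p(z)-x^*\|\le2\|z-x^*\|$.

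Let $h=\max(f-U_j,0)$. Because $x_j$ maximizes $U_j$, every $z$ satisfies
$$
f(x^*)-U_j(x_j)\le f(x^*)-U_j(p(z))\le 2L\|z-x^*\|+h(p(z)).
$$
Average this over the cube of side $t$ centered at $x^*$. On that cube, $\|z-x^*\|^2$ has mean $dt^2/12$. The cube lies in the fixed region $Q=[-t/2,\,1+t/2]^d$, and $h\ge0$. Therefore
$$
f(x^*)-U_j(x_j)\le Lt\sqrt{d/3}+t^{-d}\int_Qh(p(z))\,dz . \tag{5}
$$

Write $c=\sqrt{\beta_j}$ and let $\varphi$ be the standard normal density. For fixed $x\in\mathcal X$, conditioning on the history at step $j$ gives
$$
\mathbb Eh(x)=\mathbb E[\sigma_j(x)]\int_0^\infty u\,\varphi(c+u)\,du
\le\varphi(c)\int_0^\infty ue^{-cu}\,du=\frac{\varphi(c)}{c^2}.
$$
Take expectations in (5), using Tonelli's theorem and $t^{-d}\operatorname{vol}(Q)=(1+1/t)^d$. ∎

## C Proof of Proposition 2

Expanding the determinant in principal minors gives $\Delta(S)=\sum_{T\subset S}\det(\eta^{-2}K_T)$, and every term is nonnegative. For an evaluation $e\notin S$, the increment $\Delta(S\cup\{e\})-\Delta(S)$ is the sum of the minors that involve $e$. It can therefore only grow when $S$ grows.

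Let $e_j$ be the evaluation at $x_j$. Let $P_j\supset\mathcal D_j$ consist of all evaluations dispatched before it, including the initial design, so that $P_{j+1}=P_j\cup\{e_j\}$. Then
$$
\Delta(P_{j+1})-\Delta(P_j)\ \ge\ \Delta(\mathcal D_j\cup\{e_j\})-\Delta(\mathcal D_j)
\ =\ \frac{s_j^2}{\eta^2}\,\Delta(\mathcal D_j)\ \ge\ \frac{s_j^2}{\eta^2\xi_q}\,\Delta(P_j).
$$
The equality is the Schur complement formula. The last step is (1), since $|P_j\setminus\mathcal D_j|<q$. As $0\le s_j^2/\xi_q\le1$, Bernoulli's inequality gives
$$
\frac{\Delta(P_{j+1})}{\Delta(P_j)}\ge1+\frac{s_j^2}{\eta^2\xi_q}\ge(1+\eta^{-2})^{s_j^2/\xi_q}. \tag{6}
$$
Multiplying over $j\le n$, we obtain
$$
(1+\eta^{-2})^{\sum_js_j^2/\xi_q}\le\frac{\Delta(P_{n+1})}{\Delta(P_1)}\le\Delta(\{e_1,\dots,e_n\})\le e^{2\Psi_n}.
$$
The middle step only discards the initial design. It is Fischer's inequality: the determinant of a positive definite block matrix is at most the product of the determinants of its two diagonal blocks (Horn and Johnson, 2013, §7.8). Taking logarithms proves the claim. ∎
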